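# A Short Proof of the Optimal Policy Theorem for a Finite-Horizon Production Inventory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the scheduling of production for a deteriorating item over a finite horizon, with constant production and deterioration rates, time-varying demand, and no shortages. Under two monotonicity conditions involving the demand rate, Benkherouf and Boushehri showed that the optimal schedule with $n$ cycles is unique, that a univariate search finds it, and that its cost is convex in $n$. A short, self-contained proof of these results is given. Under the same conditions, one chain of inequalities gives both uniqueness and the validity of the search. An exchange argument gives convexity in $n$, in strict form and without the two conditions.

## 1. Introduction

This paper deals with the main result of Benkherouf and Boushehri [1] on the economic production lot size model with deteriorating items and a finite planning horizon. The result consists of their Theorems 4.6 and 4.7 and Corollary 4.8. It says that, under conditions (A1) and (A2) recalled in Section 4, there is exactly one optimal schedule for each number of cycles, and that a backward recursion with one unknown computes it. It also says that the optimal cost is convex in the number of cycles, which gives a rule for choosing that number.

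Results of this type were first obtained for instantaneous replenishment. Resh et al. [2] and Donaldson [3] treated linear demand, and Henery [4] treated logconcave demand. Benkherouf and Gilding [5] developed a general theory, on which the proof in [1] rests. That proof computes all second derivatives of the cycle cost, verifies two differential inequalities, and then quotes existence, uniqueness, the search procedure, and convexity from [5]. A related uniqueness problem arises in quantization, where Jourdain and Pagès [6] use diagonal dominance of a Hessian and a mountain pass lemma.

The proof below uses only elementary calculus and quotes none of these results. We divide the two marginal costs of a cycle by $D(p-D)$, where $D$ and $p$ are the demand and production rates. When a cycle is shifted to the right, (A1) prevents the first quotient from increasing and (A2) prevents the second from decreasing. Two solutions of the backward recursion must therefore move apart at every step, so at most one of them ends at time zero.

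Several ingredients come from earlier work. The recursion goes back to [3], and the idea of deducing uniqueness from its monotonicity to [4]. Lemma 4.1 is a reformulation of [1, Lemmas 4.4 and 4.5]. We keep their mean value estimates, while the normalization replaces the surrounding algebra by two logarithmic derivatives. Convexity in the number of points for additive problems on a line appears in Denardo et al. [7], and the exchange we use is the path swapping argument of Aggarwal et al. [8].

The next section sets up the model. Section 3 collects the facts that do not depend on (A1) and (A2). The main results are proved in Section 4, and Section 5 contains closing remarks.

## 2. Mathematical Model

The model is that of [1]. Its assumptions are:

1. one item is produced over the horizon $[0,H]$;
2. each cycle starts and ends with no stock, and consists of a production run followed by an idle period;
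3. stock deteriorates at a constant proportional rate;
4. there are no shortages.

The notation is:

- $p$: the constant production rate;
- $D(t)$: the demand rate, continuously differentiable on $[0,H]$, with $0<D(t)<p$;
- $\alpha>0$: the deterioration rate;
- $K>0$: the setup cost of a cycle;
- $c_1>0$ and $c_h\ge 0$: the unit cost and the unit holding cost per unit time.

For $0\le x\le y\le H$, define the following functions of $(x,y)$:

$$
E=e^{\alpha(y-x)},\qquad
G=\frac{\alpha}{p}\int_x^y e^{\alpha(t-x)}D(t)\,dt,\qquad
F=\frac{\alpha}{p}\int_x^y e^{\alpha(t-x)}\{p-D(t)\}\,dt. \tag{2.1}
$$

Then $1+G+F=E$. Both $G$ and $F$ vanish for $x=y$ and are positive for $x<y$. Moreover,

$$
\partial_xG=-\alpha\Big\{G+\frac{D(x)}{p}\Big\}<0,\qquad \partial_yG=\frac{\alpha}{p}\,E\,D(y)>0, \tag{2.2}
$$

and the same formulas hold with $F$ and $p-D$ in place of $G$ and $D$.

Consider a cycle $[x,y]$ in which production stops at time $\tau$. The stock $I$ satisfies

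$$
I'+\alpha I=p\,\mathbf 1_{[x,\tau]}-D,\qquad I(x)=I(y)=0.
$$

Integrating this equation against $e^{\alpha(t-x)}$ gives $e^{\alpha(\tau-x)}=1+G$. Integrating it directly gives $\alpha\int_x^yI=p(\tau-x)-\int_x^yD$. Hence $\int_x^y I$ equals

$$
R(x,y)=\frac{p}{\alpha^2}\log(1+G)-\frac1\alpha\int_x^yD(t)\,dt. \tag{2.3}
$$

The holding and deterioration cost of the cycle is $(c_h+\alpha c_1)R(x,y)$. As in [1], we choose the unit of money so that $c_h+\alpha c_1=1$.

An *$n$-schedule* is a sequence $0=t_0<t_1<\dots<t_n=H$. The problem is to choose $n$ and an $n$-schedule $t$ that minimize

$$
nK+S_n(t),\qquad\text{where } S_n(t)=\sum_{i=1}^nR(t_{i-1},t_i). \tag{2.4}
$$

## 3. Technical Preliminaries

Set $w=D(p-D)$ and

$$
P(x,y)=\frac{G}{D(x)(1+G)},\qquad Q(x,y)=\frac{F}{\{p-D(y)\}(1+G)}. \tag{3.1}
$$

These functions vanish for $x=y$ and are positive for $x<y$. By (2.2) and (2.3),

$$
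\alpha\,\partial_xR=-w(x)P,\qquad \alpha\,\partial_yR=w(y)Q. \tag{3.2}
$$

In particular $R\ge0$, since $R(x,x)=0$. The factor $w(t_i)$ cancels from the first-order condition $\partial S_n/\partial t_i=0$, which becomes

$$
Q(t_{i-1},t_i)=P(t_i,t_{i+1}),\qquad i=1,\dots,n-1. \tag{3.3}
$$

A schedule satisfying (3.3) is called *stationary*.

**Lemma 3.1.** *The function $P$ is strictly increasing in $y$, and $Q$ is strictly decreasing in $x$. For $0\le a\le b\le c\le d\le H$,*

$$
R(a,c)+R(b,d)\le R(a,d)+R(b,c), \tag{3.4}
$$

*with strict inequality if $a<b$ and $c<d$.*

*Proof.* Since $\partial_yG>0$, we have $\partial_yP>0$. By (3.2),

$$
w(y)\,\partial_xQ=\alpha\,\partial_x\partial_yR=-w(x)\,\partial_yP<0 .
$$

Integrating $\partial_x\partial_yR$ over $[a,b]\times[c,d]$ gives (3.4). ∎

**Lemma 3.2.** *The function $S_n$ attains a minimum value $s_n$ on the set of $n$-schedules, and every minimizer is stationary.*

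*Proof.* Minimize $S_n$ on the compact set $0=t_0\le\dots\le t_n=H$. An empty cycle can be deleted at no cost, while splitting a nonempty cycle strictly lowers the cost, by (3.4) with $b=c$. So a minimizer has no empty cycle. It is therefore an interior point and satisfies (3.3). ∎

For $n\ge2$, the procedure used in [1, 5] is the following *backward recursion*. Choose $z\in(0,H)$ and put $t_n=H$ and $t_{n-1}=z$. For $i=n-1,\dots,1$, solve (3.3) for $t_{i-1}\in[0,t_i)$. By Lemma 3.1, each step has at most one solution. We say that the recursion *succeeds* from $z$ if every step has a solution, and that it *fails* otherwise. The stationary $n$-schedules are exactly the successful runs with $t_0=0$.

## 4. Optimal Production Plan

For $0\le x\le u\le y\le H$, let

$$
\begin{aligned}
Z_x(u)&=\frac{D'(u)}{D(u)\{1+2G(x,u)\}},\\
V_y(u)&=-\alpha e^{\alpha(y-u)}\Big\{e^{\alpha(y-u)}D(y)-D(u)-\alpha\int_u^ye^{\alpha(t-u)}D(t)\,dt\Big\},\\
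W_y(u)&=-\{1+G(u,y)\}F(u,y).
\end{aligned}
$$

Note that $W_y'>0$, because $\partial_xG$ and $\partial_xF$ are negative. The conditions of [1] are as follows (see also Remark 4.5).

**(A1)** For each $x$, the function $Z_x$ is nonincreasing on $[x,H]$.

**(A2)** For each $y$, the function $V_y'/W_y'$ is nondecreasing on $[0,y]$.

**Lemma 4.1.** *Assume (A1) and (A2). If $0\le x<y\le y+h\le H$, then*

$$
P(x+h,y+h)\le P(x,y),\qquad Q(x+h,y+h)\ge Q(x,y).
$$

*Proof.* Let a dot denote $\partial_x+\partial_y$. The substitution $t=x+s$ in (2.1) shows that

$$
\dot G=-\dot F=\frac\alpha p\int_x^ye^{\alpha(t-x)}D'(t)\,dt.
$$

Logarithmic differentiation of (3.1) gives

$$
\frac{\dot P}{P}=\frac{\dot G}{G(1+G)}-\frac{D'(x)}{D(x)},\qquad
\frac{\dot Q}{Q}=\frac{D'(y)}{p-D(y)}-\frac{E\,\dot G}{F(1+G)}. \tag{4.1}
$$

Put $U(u)=G(x,u)\{1+G(x,u)\}$, so that $U'>0$. By (2.2) and (A1),

$$
\dot G=\int_x^yZ_x\,U'\,du\le Z_x(x)\,U(y)=\frac{D'(x)}{D(x)}\,G(1+G). \tag{4.2}
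$$

Next, integration by parts gives $pE\dot G=-V_y(x)$. We also have $V_y(y)=W_y(y)=0$, $V_y'(y)=\alpha D'(y)$, and $W_y'(y)=\alpha\{p-D(y)\}/p$. So (A2) gives

$$
pE\dot G=\int_x^y\frac{V_y'}{W_y'}\,W_y'\,du\le-\frac{V_y'(y)}{W_y'(y)}\,W_y(x)=\frac{pD'(y)}{p-D(y)}\,F(1+G). \tag{4.3}
$$

Substituting (4.2) and (4.3) in (4.1) yields $\dot P\le0\le\dot Q$. ∎

There is only one $1$-schedule, so the next theorem is stated for $n\ge2$.

**Theorem 4.2.** *Assume (A1) and (A2), and let $n\ge2$. There is exactly one stationary $n$-schedule $t^*$, and it is the unique minimizer of $S_n$. The backward recursion from $z\in(0,H)$*

1. *fails if $z<t^*_{n-1}$;*
2. *produces $t^*$ if $z=t^*_{n-1}$;*
3. *succeeds with $t_0>0$ if $z>t^*_{n-1}$.*

*Thus $t^*_{n-1}$, which determines $t^*$, can be located by bisection.*

*Proof.* Suppose that the recursion succeeds from $z$, with points $t_i$, and let $z<z'<H$. We claim that it succeeds from $z'$, with points $v_i$, and that the differences $\delta_i=v_i-t_i$ satisfy

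$$
0=\delta_n<\delta_{n-1}<\dots<\delta_0. \tag{4.4}
$$

Suppose that $1\le i\le n-1$ and that $v_i<v_{i+1}$ have been found with $\delta_i>\delta_{i+1}\ge0$. This is the case for $i=n-1$. Then $t_i<v_{i+1}-\delta_i<t_{i+1}$, so Lemmas 3.1 and 4.1 and equation (3.3) give

$$
0<P(v_i,v_{i+1})\le P(t_i,v_{i+1}-\delta_i)<P(t_i,t_{i+1})=Q(t_{i-1},t_i)\le Q(t_{i-1}+\delta_i,v_i).
$$

Since $Q(v_i,v_i)=0$, the intermediate value theorem provides $v_{i-1}\in(t_{i-1}+\delta_i,\,v_i)$ with $Q(v_{i-1},v_i)=P(v_i,v_{i+1})$. Hence $\delta_{i-1}>\delta_i$, and the claim follows by induction.

Now let $t^*$ be a minimizer. It exists and is stationary by Lemma 3.2, so (2) holds. The claim with $z=t^*_{n-1}$ gives (3). If the recursion succeeded from some $z<t^*_{n-1}$, the claim with $z'=t^*_{n-1}$ would give $t_0^*>t_0\ge0$, which is false. This proves (1).

By (1)–(3), $t^*$ is the only stationary $n$-schedule. It is therefore the only minimizer. ∎

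The remaining two results hold for the model of Section 2 without (A1) and (A2).

**Theorem 4.3.** *The minimum value $s_n$ is strictly convex in $n$; that is, $2s_n<s_{n-1}+s_{n+1}$ for $n\ge2$.*

*Proof.* Let $t$ be an optimal $(n-1)$-schedule and $v$ an optimal $(n+1)$-schedule. Since $v_n<H=t_{n-1}$, there is a least $i\in\{1,\dots,n-1\}$ with $v_{i+1}\le t_i$. By minimality, or because $t_0=0$ when $i=1$,

$$
t_{i-1}<v_i<v_{i+1}\le t_i .
$$

Exchanging the tails of $t$ and $v$ produces the two $n$-schedules

$$
A=(v_0,\dots,v_i,t_i,\dots,t_{n-1}),\qquad B=(t_0,\dots,t_{i-1},v_{i+1},\dots,v_{n+1}).
$$

The exchange replaces the cycles $[t_{i-1},t_i]$ and $[v_i,v_{i+1}]$ by $[t_{i-1},v_{i+1}]$ and $[v_i,t_i]$. So (3.4) gives

$$
2s_n\le S_n(A)+S_n(B)\le s_{n-1}+s_{n+1}.
$$

If equality held throughout, $B$ would be optimal and hence stationary. But $v$ is stationary and has the same last two points as $B$, and (3.3) determines each point from the two that follow it. This would force $B=(v_1,\dots,v_{n+1})$, which is impossible since $v_1>0$. ∎

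**Corollary 4.4.** *Problem (2.4) has an optimal number of cycles $n^*$, and exactly one of the following cases occurs:*

1. *$K>s_1-s_2$, and then $n^*=1$;*
2. *$s_{N-1}-s_N>K>s_N-s_{N+1}$ for some $N\ge2$, and then $n^*=N$;*
3. *$K=s_N-s_{N+1}$ for some $N\ge1$, and then the optimal numbers are exactly $N$ and $N+1$.*

*Proof.* The increments of $nK+s_n$ are $K-(s_n-s_{n+1})$. They increase strictly by Theorem 4.3. They are eventually positive, because $nK+s_n\ge nK\to\infty$. The three cases describe where they first become nonnegative. ∎

*Remark 4.5.* Our statement of the hypotheses loses no generality relative to [1].

(i) If $D$ is merely differentiable, (A1) forces $D'$ to be continuous. Indeed, $D'=Z_0D\{1+2G(0,\cdot)\}$ then has one-sided limits, and a derivative cannot jump.

(ii) In [1, (4.21)], the exponent in the integral defining $V_y$ appears as $\alpha(t-y)$. We have used $\alpha(t-u)$, in agreement with [1, (4.27) and (4.28)]. The other reading gives the function $\widetilde V_y=V_y-\alpha p(E-1)G$, with $E$ and $G$ evaluated at $(u,y)$. It satisfies $-V_y\le-\widetilde V_y$, and it has the same value and derivative as $V_y$ at $u=y$. So (A2) for $\widetilde V_y$ gives the same bound on $pE\dot G$ as (4.3), and the results hold under either reading.

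## 5. Conclusion

This paper gave a direct proof of the main result of [1]. Conditions (A1) and (A2) entered only through (4.2) and (4.3), and they played no part in the choice of the number of cycles. Under these conditions the proof also supplies a stopping rule for the search. By (4.4), every successful run satisfies $0\le t_i-t_i^*\le t_0$ for all $i$, so the computed value $t_0$ bounds the error in the whole schedule.

We close with an observation that was not needed above but explains the role of $w$. Under (A1) and (A2), *$S_n$ is a strictly convex function of the variables $\sigma_i=\int_0^{t_i}w(t)\,dt$*, $1\le i\le n-1$. To see this, move along a line segment in these variables, and let primes denote derivatives along it. Each $w(t_i)t_i'$ is constant, so for a cycle $[x,y]$ equation (3.2) gives

$$
\alpha R''=-\alpha(\partial_x\partial_yR)\,(x'-y')^2-w(x)\dot P\,(x')^2+w(y)\dot Q\,(y')^2 .
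$$

All three terms are nonnegative, and the first is positive unless $x'=y'$. Since $t_0'=0$, the sum over the cycles is positive unless every $t_i'$ is zero. For fixed $n$, the problem is therefore a strictly convex program after a change of the time scale.
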